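# Quasi-stationary distributions of stopped $d$-dimensional queueing networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Markovian network of $d\ge2$ single-server nodes with batch arrivals, stopped when it becomes empty. Arrivals may be blocked at empty nodes, as in a model of Y. Li, or admitted, as in a Jackson network. Assume that the nonempty states communicate and that the network empties almost surely. For every $\lambda$ strictly between $0$ and the decay parameter $\lambda_{\mathcal C}$, we prove that the quasi-stationary distributions with absorption rate $\lambda$ form a simplex with at most $d$ vertices. The vertices correspond to an explicit set of nodes. No moment assumption is needed. The same holds at $\lambda=\lambda_{\mathcal C}>0$ in the $\lambda_{\mathcal C}$-transient case, provided each batch generating function is entire or diverges at its radius of convergence. Together with the classical recurrent case, this determines all quasi-stationary distributions of every stable Jackson network stopped when empty.

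**Keywords:** queueing network, quasi-stationary distribution, invariant measure, decay parameter, Martin entrance boundary

**AMS Subject Classification:** Primary 60J27; Secondary 60J50, 60K25

## 1. Introduction

On an irreducible class $\mathcal C$, all transition probabilities of a Markov chain decay at one exponential rate. Kingman [12] showed that
$$\lambda_{\mathcal C}=-\lim_{t\to\infty}t^{-1}\log p_{xy}(t)$$
exists and does not depend on $x,y\in\mathcal C$. The chain is $\lambda_{\mathcal C}$-transient if $\int_0^\infty e^{\lambda_{\mathcal C}t}p_{xy}(t)\,dt<\infty$, and $\lambda_{\mathcal C}$-recurrent otherwise. Its equilibria before absorption are the quasi-stationary distributions. Their existence is understood in considerable generality (Ferrari, Kesten, Martínez and Picco [5]). Complete lists are known mainly in one dimension: see van Doorn [17] for birth–death processes, Li and Chen [14] for bulk-arrival queues, and Maillard [16] for Galton–Watson processes.

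This paper gives such a list for networks with any number $d\ge2$ of nodes. The networks evolve as follows.

(i) Node $r$ has one exponential server of rate $\mu_r>0$. A served customer moves to node $s\ne r$ with probability $\gamma_{rs}$ and leaves with probability $\gamma_{r0}$. The exit can be reached from every node.

(ii) Batches of size $k$ arrive at node $r$ at rate $\kappa_{rk}$. While node $r$ is nonempty, they arrive at the additional rate $\lambda_{rk}$. The sum of all these rates is finite.

(iii) The vector $X(t)$ of queue lengths is stopped at $\tau=\inf\{t:X(t)=0\}$.

(iv) The set $\mathcal C=\mathbf Z_+^d\setminus\{0\}$ is a communicating class.

The case $\kappa_{rk}\equiv0$ is the model of Li [15]. Jackson networks are the case in which $\lambda_{rk}\equiv0$ and all batches have size one.

We use the following conventions.

(C-1) The unit vectors are $e_r$, and $\mathbf 1=(1,\dots,1)$, $|x|=\sum_r x_r$. Inequalities between vectors are coordinatewise.

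(C-2) Measures and functions are defined on $\mathcal C$. We write $m(V)=\sum_xm(x)V(x)$ and $g_\theta(x)=e^{\theta\cdot x}$.

(C-3) The generator is $Q=(q_{xy})$, and $c(m)=\sum_xm(x)q_{x0}=\sum_r\mu_r\gamma_{r0}m(e_r)$.

(C-4) The letter $C$ denotes a finite constant that may change from line to line.

**Definition 1.1.** A measure $m:\mathcal C\to[0,\infty)$ is *$\lambda$-invariant* if $\sum_{x\in\mathcal C}m(x)q_{xy}=-\lambda m(y)$ for all $y\in\mathcal C$.

**Definition 1.2.** A probability $\pi$ on $\mathcal C$ is a *quasi-stationary distribution* (QSD) if $P_\pi(X(t)\in\cdot\mid\tau>t)=\pi$ for all $t$. Then $P_\pi(\tau>t)=e^{-\lambda t}$ for some $\lambda$, called the *rate* of $\pi$.

For the blocked network, Li [15, Theorem 4.2] gives a functional equation for the generating function of a $\lambda$-invariant measure. When $d\ge2$, it contains $d$ unknown boundary functions, and its nonnegative solutions are left undetermined. We find all of them, in the ranges of $\lambda$ and under the assumptions stated in the abstract.

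In the notation $B_1,\dots,B_d$ of [15], the answer is as follows. Let $z^{(r)}$ be the least positive solution of
$$B_r(z)+\lambda z_r=0,\qquad B_s(z)=0\quad(s\ne r).$$
Up to scaling, there is one extremal $\lambda$-invariant measure for each node $r$ such that $z^{(r)}_r>z^{(s)}_r$ for all $s\ne r$, and there are no others. Theorems 4.1 and 4.2 give the general statements.

We use neither the value of $\lambda_{\mathcal C}$ nor the $\lambda_{\mathcal C}$-transience asserted in [15]. The change of measure in the proof of Theorem 3.2 there adds $\lambda_*$ to the diagonal once for every busy node, but is then treated as adding it only once. We therefore allow both recurrence and transience at $\lambda_{\mathcal C}$.

Our problem is that of finding a minimal Martin entrance boundary. The closest earlier results concern the ordinary Green function of reflected walks in the quadrant. They are due to Kurkova and Malyshev [13], Ignatiouk-Robert, Kourkova and Raschel [9], and Ignatiouk-Robert [8], and boundaries with two minimal points occur there. Foley and McDonald [6] studied chains with several QSDs of rate $\lambda_{\mathcal C}$. For Jackson networks, the exponentials that we attach to the nodes appear in the Lyapunov functions of Ignatiouk-Robert and Tibi [10]. We know of no earlier classification of the QSDs of networks with arbitrarily many nodes.

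The proof assigns $d$ residues to an invariant measure. The main difficulty is to show that they cannot all vanish. For this we combine Agmon's truncated weights [1] with a continuous mixture of exponentials, in the spirit of the subsolutions of Dupuis, Sezer and Wang [4].

Section 2 constructs the exponents attached to the nodes. Section 3 proves that a nonzero invariant measure has a nonzero residue. Section 4 contains the classification, and Section 5 gives examples.

## 2. Preliminaries

The total jump rates are bounded, and each column of $Q$ has finitely many nonzero entries. By uniformization, a $\lambda$-invariant measure satisfies $mP(t)=e^{-\lambda t}m$ on $\mathcal C$. Hence it is either zero or strictly positive, and
$$\sum_xm(x)P_x(\tau\in dt)=c(m)e^{-\lambda t}\,dt.\tag{2.1}$$
The QSDs of rate $\lambda$ are exactly the $\lambda$-invariant probabilities.

The next condition is needed only at $\lambda=\lambda_{\mathcal C}$. It holds for bounded, Poisson and geometric batches.

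**(B)** Each series $\sum_k\lambda_{rk}z^k$ and $\sum_k\kappa_{rk}z^k$ is entire or diverges at its radius of convergence.

Until the end of the proof of Theorem 4.1, we fix $\lambda$ and assume the following.

**(H)** $P_x(\tau<\infty)=1$ for all $x$. Moreover, either $0<\lambda<\lambda_{\mathcal C}$, or else $\lambda=\lambda_{\mathcal C}>0$, the process is $\lambda_{\mathcal C}$-transient and (B) holds.

Let $L$ be the restriction of $Q+\lambda\,\mathrm{Id}$ to $\mathcal C\times\mathcal C$, and put
$$G(x,y)=\int_0^\infty e^{\lambda t}p_{xy}(t)\,dt,\qquad h(x)=E_xe^{\lambda\tau}=c(G(x,\cdot)).$$
These are finite. The forward equation gives $GL=-\mathrm{Id}$, and conditioning on the first jump gives $Lh(x)=-q_{x0}$.

For $\theta\in\mathbf R^d$, define
$$\psi_0(\theta)=\sum_{r,k}\kappa_{rk}(e^{k\theta_r}-1),$$
$$\psi_r(\theta)=\sum_k\lambda_{rk}(e^{k\theta_r}-1)+\mu_r\Big(\gamma_{r0}e^{-\theta_r}+\sum_{s\ne r}\gamma_{rs}e^{\theta_s-\theta_r}-1\Big),$$
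and $\ell=-(\psi_0+\psi_1+\dots+\psi_d)$. In the notation of [15], $\psi_r(\log z)=B_r(z)/z_r$. The indices $j,r,s$ always range over $1,\dots,d$.

The functions $\psi_0,\dots,\psi_d$ are convex and vanish at $0$. The function $\psi_0$ is nondecreasing, and $\psi_j$ is nondecreasing in every coordinate except the $j$th. The set $\Omega$ on which all of them are finite is convex, and it is preserved when coordinates are lowered. For $\theta\in\Omega$,
$$Lg_\theta(x)=\Big(\lambda-\ell(\theta)-\sum_{j:\,x_j=0}\psi_j(\theta)\Big)g_\theta(x)-q_{x0}.\tag{2.2}$$

Let $P^\theta$ be the law of the network with jump rates $q_{xy}e^{\theta\cdot(y-x)}$. It again satisfies (i)–(iv). Let $I_j(t)$ and $T_j(t)$ be the idle and busy times of node $j$ up to time $t\wedge\tau$, and put $I_j=I_j(\tau)$. The likelihood ratio of $P_x^\theta$ to $P_x$ at a finite time $t\le\tau$ is
$$\exp\Big\{\theta\cdot(X(t)-x)+\ell(\theta)t+\sum_j\psi_j(\theta)I_j(t)\Big\}.\tag{2.3}$$
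Consequently,
$$e^{\theta\cdot x}P_x^\theta(\tau<\infty)=E_xe^{\ell(\theta)\tau+\sum_j\psi_j(\theta)I_j}=E_xe^{-\psi_0(\theta)\tau-\sum_j\psi_j(\theta)T_j(\tau)}.\tag{2.4}$$
Call $\theta\in\Omega$ *absorbing* if $P^\theta_x(\tau<\infty)=1$ for all $x$. The first lemma gives a test for this property and a comparison principle.

**Lemma 2.1.**

(i) *If $\theta\in\Omega$, $\psi_j(\theta)\le0$ for all $j$, $\ell(\theta)\le\lambda$ and $g_\theta\le h$, then $\theta$ is absorbing.*

(ii) *If $\theta$ is absorbing and $\psi_j(\theta')\le\psi_j(\theta)$ for all $j$, then $\theta\le\theta'$.*

*Proof.* (i) By (2.3),
$$e^{\theta\cdot x}P_x^\theta(\tau>t)\le E_x[e^{\lambda t}h(X(t));\tau>t]=E_x[e^{\lambda\tau};\tau>t]\to0.$$

(ii) Let $\theta''$ be the coordinatewise minimum of $\theta$ and $\theta'$. By monotonicity, $\psi_0(\theta'')\le\psi_0(\theta)$ and
$$\psi_j(\theta'')\le\max\{\psi_j(\theta),\psi_j(\theta')\}=\psi_j(\theta).$$
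The last expression in (2.4) now gives $e^{\theta''\cdot x}\ge e^{\theta\cdot x}$ for all $x$. Hence $\theta\le\theta''\le\theta'$. $\Box$

Next we attach an exponent to each node.

**Lemma 2.2.** *For $0<u\le\lambda$, the system*
$$\psi_0(\theta)+\psi_r(\theta)=-u,\qquad\psi_j(\theta)=0\quad(j\ne r)\tag{2.5}$$
*has a least solution $\theta^r(u)$. It satisfies*
$$\theta^r(u)\ge0,\qquad\theta^r_r(u)>0,\qquad e^{\theta^r(u)\cdot x}\le E_xe^{u\tau}.$$
*As $u\uparrow\lambda$, it increases to $\theta^r:=\theta^r(\lambda)$, which is an interior point of $\Omega$.*

*Proof.* Take independent compound Poisson processes $S^0,\dots,S^d$ with Laplace exponents $\psi_0,\dots,\psi_d$. Realize the network, up to time $\tau$, as
$$X(t)=x+S^0(t)+\sum_jS^j(T_j(t)).$$
Define a second network, with busy times $T_j'$, by
$$X'(t)=x+S^0(T'_r(t))+\sum_jS^j(T'_j(t)).$$

We claim that $T_j'(t)\le T_j(\tau)$ for all $j$ and $t$. This is a least action principle, as in [3]. If it fails, consider the last time $t$ at which all these inequalities hold. Some $j$ then has $T_j'(t)=T_j(\tau)$ and $X_j'(t)>0$. The $j$th coordinate of every driving process other than $S^j$ is nondecreasing. So $X'_j(t)\le X_j(\tau)=0$, a contradiction. Thus $X'$ empties, and $\sigma_r:=T'_r(\infty)\le\tau$.

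In $X'$, each jump replaces a customer in service by a random family whose law depends only on its node. The customers therefore form a multitype Galton–Watson forest, with independent exponential processing times. The variable $\sigma_r$ is the total processing time of type $r$, whatever the order of processing. The initial customers contribute independently, so
$$E_xe^{u\sigma_r}=e^{\theta^r(u)\cdot x},\qquad\text{where }\theta^r_j(u):=\log E_{e_j}e^{u\sigma_r}<\infty .$$
Conditioning on the first jump from each $e_j$ gives (2.5). For any solution $\theta$ of (2.5), the process $\exp\{\theta\cdot X'(t)+uT'_r(t)\}$ is a nonnegative supermartingale. Hence $\theta\ge\theta^r(u)$. The stated inequalities and the monotone convergence follow from the definition of $\theta^r(u)$.

Under (B), the set $\Omega$ is open. If $\lambda<\lambda_{\mathcal C}$, take $\lambda'\in(\lambda,\lambda_{\mathcal C})$ and put $p=\lambda/\lambda'$. Jensen's inequality gives $\theta^r\le p\,\theta^r(\lambda')$. So $\theta^r$ is strictly smaller, in every coordinate, than the point
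$$p\,\theta^r(\lambda')+(1-p)d^{-1}\sum_s\theta^s(\lambda')\in\Omega.\qquad\Box$$

Put
$$\alpha_r(u)=-\psi_r(\theta^r(u))=u+\psi_0(\theta^r(u))>0,\qquad\alpha_r=\alpha_r(\lambda),\qquad W(x)=\max_r\theta^r\cdot x .$$
The average $\theta^\circ=d^{-1}\sum_r\theta^r$ has positive coordinates, and $W(x)\ge\theta^\circ\cdot x$. By convexity, $\psi_j(\theta^\circ)<0$ for all $j$. Lemma 2.1(i) shows that each $\theta^r$ is absorbing, so
$$e^{\theta^r\cdot x}=E_xe^{\lambda\tau-\alpha_rI_r}.\tag{2.6}$$

**Definition 2.1.** Node $r$ is *dominant* if $\theta^r_r>\theta^s_r$ for all $s\ne r$. The set of dominant nodes is denoted by $D(\lambda)$.

The vectors $\theta^r$ are distinct, since $\psi_r(\theta^r)<0=\psi_r(\theta^s)$ for $s\ne r$. We therefore get a strict partial order by writing $s\prec r$ when $s\neq r$ and $\theta^s\le\theta^r$. The next lemma describes the geometry of these vectors.

**Lemma 2.3.**

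(i) *$D(\lambda)$ is the set of maximal nodes for $\prec$. In particular, it is nonempty.*

(ii) *Suppose that $\theta\le\theta^r$ for some $r$, that $\psi_j(\theta)\le0$ for all $j$, and that $\ell(\theta)\le\lambda$. Then either $\theta=\theta^s$ for some $s$, or there is $\delta>0$ such that $\theta\cdot x\le W(x)-\delta|x|$ for all $x\ge0$.*

*Proof.* (i) A dominant node is clearly maximal. If $s$ is not dominant, then $\theta^s_s\le\theta^r_s$ for some $r\ne s$. Let $\theta'$ be the coordinatewise minimum of $\theta^s$ and $\theta^r$. Since $\theta'_s=\theta^s_s$, we have $\psi_s(\theta')\le\psi_s(\theta^s)$. For $j\ne s$, we have $\psi_j(\theta')\le0=\psi_j(\theta^s)$. Lemma 2.1(ii) gives $\theta^s\le\theta'\le\theta^r$.

(ii) By Lemma 2.1(i), $\theta$ is absorbing. Put $w_s=-\psi_s(\theta)/\alpha_s\ge0$ and $w=\sum_sw_s$.

If $w<1$, convexity gives $\psi_j(\sum_sw_s\theta^s)\le-w_j\alpha_j=\psi_j(\theta)$. By Lemma 2.1(ii), $\theta\cdot x\le wW(x)$, which suffices.

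If $w\ge1$, then (2.4), Hölder's inequality and (2.6) give
$$e^{\theta_j}=E_{e_j}e^{\ell(\theta)\tau-\sum_sw_s\alpha_sI_s}\le E_{e_j}\prod_s\big(e^{\lambda\tau-\alpha_sI_s}\big)^{w_s/w}\le\exp\Big\{\sum_s\frac{w_s}{w}\theta^s_j\Big\}.$$
Suppose that two weights $w_s,w_{s'}$ are positive. The path visits $e_s$ with positive probability, and its holding time there adds to $I_{s'}$ but not to $I_s$. So $\alpha_sI_s-\alpha_{s'}I_{s'}$ is not almost surely constant, and the second inequality is strict for every $j$.

Suppose instead that only $w_s$ is positive. Since $P_{e_j}(I_s>0)>0$, the first inequality is strict for every $j$ unless $\ell(\theta)=\lambda$ and $w=1$. In that exceptional case $\theta=\theta^s$.

In all other cases, $\theta$ lies strictly below a convex combination of the $\theta^s$ in every coordinate. This proves (ii). $\Box$

We also need Hunt's construction [7] of a chain entering from infinity.

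**Lemma 2.4.** *Let $K$ be a stochastic matrix on $\mathbf Z_+^d$ whose chain is almost surely absorbed at $0$. Let $\eta$ be a measure on $\mathcal C$ with $\eta K=\eta$ on $\mathcal C$ and $\sum_x\eta(x)K(x,0)=1$. Then there is a random sequence $(\dots,Y_{-2},Y_{-1},Y_0=0)$ whose mean number of visits to each $x\in\mathcal C$ is $\eta(x)$, with the following property.*

*If $0\in F$ and $\eta(F\cap\mathcal C)<\infty$, the sequence has a first visit to $F$, and from that visit on it is a $K$-chain. If $\varrho_F$ is its law at that visit, then $\eta\ge\varrho_F\sum_{n\ge0}K^n$ on $\mathcal C$, with equality on $F\cap\mathcal C$.*

*Proof.* The distributions
$$P(Y_{-n}=x^n,\dots,Y_{-1}=x^1)=\eta(x^n)K(x^n,x^{n-1})\cdots K(x^1,0),\qquad x^1,\dots,x^n\in\mathcal C,$$
are consistent. Since absorption is certain, $\sum_nP(Y_{-n}=x)=\eta(x)$. Hence $F$ is visited finitely often.

Read backwards, the sequence is a Markov chain with kernel $\eta(y)K(y,x)/\eta(x)$. Let $a(x)$ be the probability that this chain, started at $x$, never returns to $F$. For $x^n\in F$, the part of the sequence starting at its first visit to $F$ equals $(x^n,\dots,x^1,0)$ with probability
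$$a(x^n)\eta(x^n)K(x^n,x^{n-1})\cdots K(x^1,0).$$
This is the law of a $K$-chain. Counting its visits gives the last assertion. $\Box$

## 3. Residues

Write $g_{r,u}=g_{\theta^r(u)}$ and $f_r=g_{r,\lambda}1_{\{x_r=0\}}$. By Lemma 2.2, for each $\delta>0$ there is $u<\lambda$ such that
$$e^{W(x)-\delta|x|}\le\sum_rg_{r,u}(x).\tag{3.1}$$

Let $\mathcal M$ be the class of measures $m\ge0$ such that

- $m(g_{r,u})<\infty$ for all $r$ and all $0<u<\lambda$;
- the signed measure $\zeta=-mL$, called the *source* of $m$, has finite support.

The matrix $L$ is a nonnegative matrix minus a multiple of the identity. So Tonelli's theorem gives, for $m\in\mathcal M$,
$$m(LV)=-\zeta(V)\qquad\text{whenever }V\ge0\text{ and }m(V)<\infty.\tag{3.2}$$

The following lemma defines the residues.

**Lemma 3.1.** *For $m\in\mathcal M$, the limit*
$$\beta_r(m)=\lim_{u\uparrow\lambda}(\lambda-u)\,m(g_{r,u})$$
*exists. Both $\beta_r(m)$ and $m(f_r)$ are finite, and*
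$$\beta_r(m)+\alpha_rm(f_r)=c(m)-\zeta(g_{r,\lambda}).\tag{3.3}$$
*The class $\mathcal M$ contains every $\lambda$-invariant measure. It also contains each $G(x,\cdot)$, and $\beta_r(G(x,\cdot))=0$ for all $r$.*

*Proof.* By (2.2) and (3.2),
$$(\lambda-u)m(g_{r,u})+\alpha_r(u)\,m(g_{r,u}1_{\{x_r=0\}})=c(m)-\zeta(g_{r,u}).\tag{3.4}$$
As $u\uparrow\lambda$, the right side converges and the second term increases to $\alpha_rm(f_r)$. This gives the existence and finiteness of both terms in (3.3), and the identity itself.

Recall that $g_{r,u}(x)\le E_xe^{u\tau}$. If $m$ is $\lambda$-invariant, (2.1) gives $m(g_{r,u})\le c(m)/(\lambda-u)$. For the Green function, the Markov property gives
$$(\lambda-u)Gg_{r,u}(x)\le(\lambda-u)E_x\int_0^\tau e^{\lambda t+u(\tau-t)}dt=E_x(e^{\lambda\tau}-e^{u\tau})\to0.\qquad\Box$$

We next show that the exponent of a non-dominant node can be raised in a useful direction. This holds even when $\lambda=\lambda_{\mathcal C}$.

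**Lemma 3.2.** *If $s\notin D(\lambda)$, there is a vector $v$ with positive coordinates such that*
$$\nabla(\psi_0+\psi_s)(\theta^s)\cdot v<0,\qquad\nabla\psi_j(\theta^s)\cdot v<0\quad(j\ne s).$$

*Proof.* Choose $r$ with $s\prec r$. Let $\tilde E$ denote expectation under $P^{\theta^s}_{\mathbf 1}$. By (2.3), the inequality $0\le\theta^s\le\theta^r$ and Lemma 3.1,
$$\tilde EI_s\le Gf_s(\mathbf 1)<\infty,\qquad\tilde EI_r\le Gf_r(\mathbf 1)<\infty .$$
Let $b=\nabla\psi_0(\theta^s)\ge0$, and let $A$ be the matrix with rows $A_j=\nabla\psi_j(\theta^s)$. These are the mean drifts, so
$$\tilde EX(t\wedge\tau)=\mathbf 1+b\,\tilde E(t\wedge\tau)+\sum_jA_j\,\tilde ET_j(t).\tag{3.5}$$

Put $w=\theta^r-\theta^s\ge0$. For $j\ne r,s$, the convex function $\psi_j$ vanishes at both ends of the segment $[\theta^s,\theta^r]$. Hence $A_j\cdot w\le0$. The function $\psi_0+\psi_r+\psi_s$ equals $-\lambda$ at both ends. It is strictly convex on the segment, because $\psi_s$ is nonconstant there and is a constant plus a positive combination of exponentials. Hence $(b+A_r+A_s)\cdot w=-\delta<0$.

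Taking the scalar product of (3.5) with $w$ gives
$$\delta\,\tilde E(t\wedge\tau)\le\mathbf 1\cdot w+|A_r\cdot w|\,\tilde EI_r+|A_s\cdot w|\,\tilde EI_s .$$
Thus $\tilde E\tau<\infty$. The total variation of the path then has finite mean, and we may let $t\to\infty$ in (3.5). The positive row vector $p=(\tilde ET_j(\tau))_j$ satisfies
$$p(-A)=\mathbf 1+b\,\tilde E\tau .$$
The right side is strictly positive, and $-A$ has nonpositive off-diagonal entries. Therefore $-A$ is a nonsingular M-matrix, and $Z=(-A)^{-1}\ge0$. Since
$$\tilde E\tau\ge p_s=(\mathbf 1Z)_s+(bZ)_s\tilde E\tau\qquad\text{and}\qquad(\mathbf 1Z)_s>0,$$
we get $(bZ)_s<1$. The vector $v=Z(e_s+\varepsilon\mathbf 1)^{\mathsf T}$ has the required properties for small $\varepsilon>0$. $\Box$

**Definition 3.1.** A closed cone $\mathcal A\subset\mathbf R_+^d$ is *regular* if, for each nonzero $x\in\mathcal A$, every node $r$ with $\theta^r\cdot x=W(x)$ is dominant and satisfies $x_r>0$.

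The axis of a dominant node is regular. By Lemma 2.3(i), so is every closed cone whose nonzero points have all coordinates positive.

Fix a regular cone $\mathcal A$. Let $\mathcal M_0$ consist of the $m\in\mathcal M$ whose residues all vanish and for which the positive part $\zeta^+$ of the source is supported in $\mathcal A$. Put
$$\|m\|_\delta=m(e^{W-\delta|\cdot|})+\zeta^+(e^W).$$
This is finite by (3.1). The following theorem is the main estimate.

**Theorem 3.1.** *Under (H), there are $\varepsilon,\delta,C>0$ such that*
$$\sum_rm(f_re^{\varepsilon|\cdot|})\le C\|m\|_\delta\qquad\text{for all }m\in\mathcal M_0.$$

*Proof.* Let $\mathcal O$ be the set of $\theta\in\mathbf R^d$ for which there are $\varepsilon,\delta,C>0$ with
$$m(g_{\theta+\varepsilon\mathbf 1})\le C\|m\|_\delta\qquad\text{for all }m\in\mathcal M_0 .$$
This set is open. By a finite covering, the constants can be chosen uniformly on its compact subsets. It contains every $\theta$ that satisfies the second alternative of Lemma 2.3(ii).

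Choose $a>0$ so small that $\hat\theta^r=\theta^r-ae_r$ satisfies $\psi_r(\hat\theta^r)\le0$ for each $r$. Then $\psi_j(\hat\theta^r)\le0$ for all $j$. Since $f_r\le g_{\hat\theta^r}$, it suffices to show that each $\hat\theta^r$ lies in $\mathcal O$. This follows by induction along $\prec$ from two statements.

(a) If $\theta^s\in\mathcal O$ for all $s\prec r$, then $\hat\theta^r\in\mathcal O$.

(b) If $s\notin D(\lambda)$ and $\hat\theta^s\in\mathcal O$, then $\theta^s\in\mathcal O$.

*Proof of (a).* For small $\varepsilon\ge0$, let
$$\Theta_\varepsilon=\{\theta:\ \theta\le\hat\theta^r+\varepsilon\mathbf 1,\ \psi_j(\theta)\le0\text{ for all }j\}.$$
Since $0$ is absorbing, Lemma 2.1(ii) gives $\Theta_\varepsilon\subset\mathbf R^d_+$. Thus $\Theta_\varepsilon$ is a compact convex subset of the interior of $\Omega$, and it contains $\hat\theta^r$. For $\varepsilon>0$, small positive multiples of $\theta^\circ$ are interior points of $\Theta_\varepsilon$.

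If $\theta^s\in\Theta_0$, then $s\prec r$. So Lemma 2.3(ii) and the hypothesis of (a) show that $\{\theta\in\Theta_0:\ell(\theta)\le\lambda\}\subset\mathcal O$. By compactness, there is $\rho>0$ such that
$$\mathcal K:=\{\theta\in\Theta_\rho:\ell(\theta)\le\lambda+3\rho\}\subset\mathcal O .$$
Let $M>0$ bound all the $|\partial_j\psi_j|$ on $\Theta_\rho$, and put $R=dM/\rho$. For $0<\varepsilon<\rho$, define
$$U(x)=\int_{\Theta_\varepsilon}g_\theta(x)\,e^{-R\,\theta\cdot\mathbf 1}\,d\theta,\qquad\phi_n(x)=2\varepsilon\min\{|x|,\,2n-|x|\},\qquad V_n=Ue^{\phi_n}.$$

A jump that changes $|x|$ by $k$ changes $\phi_n$ by at most $2\varepsilon|k|$. So, by (2.2) and dominated convergence, for small $\varepsilon$ we have
$$L(g_\theta e^{\phi_n})(x)\le\Big(\lambda-\ell(\theta)-\sum_{j:\,x_j=0}\psi_j(\theta)+\rho\Big)g_\theta(x)e^{\phi_n(x)},\tag{3.6}$$
uniformly in $x$, $n$ and $\theta\in\Theta_\rho$.

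The boundary terms in (3.6) become small after integration. Suppose that $x_j=0$, and fix all coordinates of $\theta$ except $\theta_j$. A nonempty section of $\Theta_\varepsilon$ is an interval $[t_0,t_1]$, on which $g_\theta(x)$ is constant. Lowering $\theta_j$ preserves every constraint except possibly $\psi_j\le0$. Hence $\psi_j=0$ at $t_0$, and $-\psi_j\le M(\theta_j-t_0)$ on the section. Since
$$\int_{t_0}^{t_1}(t-t_0)e^{-Rt}dt\le\frac1R\int_{t_0}^{t_1}e^{-Rt}dt,$$
Fubini's theorem gives
$$\int_{\Theta_\varepsilon}(-\psi_j(\theta))\,g_\theta(x)\,e^{-R\,\theta\cdot\mathbf 1}\,d\theta\le\frac\rho d\,U(x).$$
Also, $\lambda-\ell\le-3\rho+C1_{\mathcal K}$ on $\Theta_\rho$. Integrating (3.6) therefore yields
$$LV_n\le-\rho V_n+C\int_{\mathcal K}g_{\theta+2\varepsilon\mathbf 1}\,d\theta,\tag{3.7}$$
with $C$ independent of $n$.

We take $\varepsilon$ small enough for two further bounds to hold. First, because $\mathcal K$ is a compact subset of $\mathcal O$, we may assume that $m(g_{\theta+2\varepsilon\mathbf 1})\le C\|m\|_\delta$ for all $\theta\in\mathcal K$ and $m\in\mathcal M_0$. Second, regularity gives $\hat\theta^r\cdot x<W(x)$ for nonzero $x\in\mathcal A$. So we may assume that
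$$V_n\le Cg_{\hat\theta^r+3\varepsilon\mathbf 1}\le Ce^W\qquad\text{on }\mathcal A.$$

For fixed $n$, the function $V_n$ is bounded by a multiple of $e^{W-\varepsilon|\cdot|}$. Hence (3.2) applies, and (3.7) gives
$$\rho\,m(V_n)\le\zeta^+(V_n)+C\|m\|_\delta\le C\|m\|_\delta .$$
Letting $n\to\infty$, we obtain $m(Ue^{2\varepsilon|\cdot|})\le C\|m\|_\delta$.

Every neighbourhood of $\hat\theta^r$ meets the convex body $\Theta_\varepsilon$ in positive volume. Therefore $g_{\hat\theta^r-\varepsilon\mathbf 1}\le CU$. It follows that $m(g_{\hat\theta^r+\varepsilon\mathbf 1})\le C\|m\|_\delta$, which proves (a).

*Proof of (b).* Take $v$ from Lemma 3.2 and put $\xi=\theta^s+tv$. Choose $t>0$ so small that

- $\xi\in\Omega$ and $\xi-ae_s\in\mathcal O$;
- $\psi_j(\xi)\le0$ for $j\ne s$, and $\lambda+\psi_0(\xi)+\psi_s(\xi)=-\rho<0$;
- $\xi\cdot x\le W(x)$ on $\mathcal A$.

The last condition can be met because $\mathcal A$ is regular and $s$ is not dominant.

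For $u<\lambda$ and $n\geq1$, let $V=\min\{g_\xi,\,ng_{s,u}\}$. At each state, $LV$ is at most the result of applying $L$ to the function that attains the minimum there. Since $g_{s,u}\ge1$, the first function attains it wherever $g_\xi\le n$. Thus (2.2) gives
$$LV\le-\rho\,g_\xi1_{\{g_\xi\le n\}}+n(\lambda-u)g_{s,u}+Cg_\xi1_{\{x_s=0\}},$$
with $C$ independent of $n$ and $u$. The function $V$ is $m$-integrable, so (3.2) gives
$$\rho\,m(g_\xi1_{\{g_\xi\le n\}})\le n(\lambda-u)m(g_{s,u})+C\,m(g_{\xi-ae_s})+\zeta^+(e^W).$$
Let $u\uparrow\lambda$, using $\beta_s(m)=0$, and then let $n\to\infty$. We get $m(g_\xi)\le C\|m\|_\delta$. All coordinates of $v$ are positive, so $\theta^s\in\mathcal O$. $\Box$

The estimate has the following consequence.

**Theorem 3.2.** *Under (H), a $\lambda$-invariant measure whose residues all vanish is zero.*

*Proof.* Suppose that $m\ne0$ is such a measure, normalized by $c(m)=1$. Consider the Doob transform
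$$Q^h(x,y)=L(x,y)\frac{h(y)}{h(x)},\qquad Q^h(x,0)=\frac{q_{x0}}{h(x)}.$$
It is conservative and has bounded rates. Its survival probability at time $t$ is $E_x[e^{\lambda\tau};\tau>t]/h(x)$, which tends to $0$.

For a large constant $q$, apply Lemma 2.4 with $K=\mathrm{Id}+Q^h/q$, $\eta=q\,mh$ and $F=\{|x|\le n\}$. The measure $\omega=\varrho_F/h$ on $F\cap\mathcal C$ satisfies $\omega G\le m$, with equality on $F\cap\mathcal C$.

Put $m'=m-\omega G$. Then $0\le m'\le m$, the measure $m'$ vanishes on $F$, and its source is $-\omega$. Thus $m'\in\mathcal M_0$ and $c(m')=0$. By (3.4) and (3.3),
$$(\lambda-u)m'(g_{r,u})\le\omega(g_{r,u})\le\omega(g_{r,\lambda})=\alpha_rm'(f_r).$$
Take $\varepsilon,\delta$ from Theorem 3.1 and $u$ from (3.1). Then
$$\|m'\|_\delta\le C\sum_rm'(f_r)\le Ce^{-\varepsilon n}\sum_rm'(f_re^{\varepsilon|\cdot|})\le Ce^{-\varepsilon n}\|m'\|_\delta,$$
with constants independent of $n$. For large $n$ this forces $m'=0$. But then $\omega=m'L=0$ and $m=\omega G=0$, a contradiction. $\Box$

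## 4. Invariant measures and quasi-stationary distributions

We first show that a positive residue at a node determines a fixed component of the measure.

**Lemma 4.1.** *Suppose that some $\lambda$-invariant measure has $\beta_r>0$. Then $r\in D(\lambda)$. Moreover, there is a $\lambda$-invariant measure $m_r$ with $\beta_r(m_r)=1$ such that $m\ge\beta_r(m)m_r$ for every $\lambda$-invariant $m$.*

*Proof.* Let $\tilde Q$ be the generator of $P^{\theta^r}$, and let $\tilde G$ be its ordinary Green function on $\mathcal C$. Put $K=\mathrm{Id}+\tilde Q/q$ for a large $q$. Let $J$ be the diagonal matrix with entries $\alpha_r1_{\{x_r=0\}}$. With $\tilde m=mg_{r,\lambda}$, the equation $mL=0$ is equivalent to $\tilde m\tilde Q=-\tilde mJ$ on $\mathcal C$.

Take a $\lambda$-invariant $m$ with $\beta=\beta_r(m)>0$. Iterating $\tilde m=\tilde mK+\tilde mJ/q$ gives the Riesz decomposition
$$\tilde m=\beta\eta+\tilde mJ\tilde G,\qquad\eta:=\beta^{-1}\lim_n\tilde mK^n,\qquad\eta K=\eta\ \text{ on }\mathcal C.\tag{4.1}$$
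Because $\theta^r$ is absorbing, $\sum_y\tilde G(x,y)\tilde q_{y0}=1$. Summing (4.1) against $\tilde q_{y0}$ and using (3.3) shows that $\sum_y\eta(y)\tilde q_{y0}=1$. So Lemma 2.4 applies to $q\eta$. We prove that $\eta$ does not depend on $m$.

Call $x_r$ the *level* of $x$. Level $0$ has finite $\eta$-mass, since $m(f_r)<\infty$. From any positive level, $K$ moves one level down with a fixed positive probability. By invariance and induction, every level has finite $\eta$-mass.

The level never falls by more than one. So the sequence of Lemma 2.4 first visits $\{x_r\le n\}$ exactly at level $n$. For $n\ge1$, let $\varrho_n$ be the law of the other $d-1$ coordinates at that visit. Then
$$\varrho_n=\varrho_{n+1}H,$$
where $H$ is the stochastic kernel of first passage one level down. This kernel depends on neither $n$ nor $m$.

Write $H=H_1H_2$. The kernel $H_1$ runs the chain until just before the service at $r$ that takes it below its starting level. The kernel $H_2$ performs that service, whose routing is independent of the past.

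The kernel $S=H_2H_1$ satisfies $S(y,y)\ge p$ for all $y$, with some $p\in(0,1)$. Indeed, the served customer may follow a fixed shortest route to the exit, which does not return to $r$, and the next step may be another service at $r$.

We now use a standard binomial argument (compare Kesten [11]). Write $S=p\,\mathrm{Id}+(1-p)S'$ and expand its powers. The total variation distance between $S^k(y,\cdot)$ and $S^{k+1}(y,\cdot)$ is at most that between $\mathrm{Bin}(k,1-p)$ and $\mathrm{Bin}(k+1,1-p)$. This tends to $0$. Since
$$\varrho_n=\varrho_{n+k+2}H_1S^{k+1}H_2,\qquad\varrho_{n+1}=\varrho_{n+k+2}H_1S^kH_2,$$
all the $\varrho_n$ equal one law $\varrho$, and $\varrho H=\varrho$.

Customers outside node $r$ can be led to the exit one at a time, without the level falling below its starting value. Hence $H_1(y,0)>0$ for every $y$. All rows of $H$ therefore charge a common point, and $H$ has at most one stationary law. So $\varrho$ does not depend on $m$. By the last assertion of Lemma 2.4, neither does $\eta$.

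We also have $q\eta(ne_r)\ge(\varrho H_1)(0)>0$ for all $n\ge1$. If $r\prec s$ for some $s$, this would give
$$m(f_s)\ge\sum_{n\ge1}\tilde m(ne_r)=\infty,$$
contrary to Lemma 3.1. Thus $r$ is dominant.

Finally, put $\tilde m_r=\sum_{k\ge0}\eta(J\tilde G)^k$ and $m_r=\tilde m_r/g_{r,\lambda}$. Iterating (4.1) gives $\tilde m\ge\beta\tilde m_r$, so $\tilde m_r$ is finite at every state. It satisfies $\tilde m_r=\eta+\tilde m_rJ\tilde G$. Multiplying by $\tilde Q$ shows that $m_r$ is $\lambda$-invariant. Summing against $\tilde q_{y0}$ gives $c(m_r)=1+\alpha_rm_r(f_r)$, so $\beta_r(m_r)=1$ by (3.3). $\Box$

We can now prove the main result. Recall that $\theta^r$ is the least solution of (2.5) with $u=\lambda$, and that
$$D(\lambda)=\{r:\ \theta^r_r>\theta^s_r\text{ for all }s\ne r\}\ne\emptyset .$$

**Theorem 4.1.** *Assume (H).*

(i) *For each $r\in D(\lambda)$, the limit*
$$m_r(y)=\lim_{n\to\infty}e^{-n\theta^r_r}\int_0^\infty e^{\lambda t}p_{ne_r,\,y}(t)\,dt,\qquad y\in\mathcal C,$$
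*exists and is a strictly positive $\lambda$-invariant measure. Its residues are $\beta_s(m_r)=\delta_{rs}$.*

(ii) *Every $\lambda$-invariant measure $m$ is a unique nonnegative combination of these measures, namely*
$$m=\sum_{r\in D(\lambda)}\beta_r(m)\,m_r .$$

(iii) *For each $y\in\mathcal C$, as $|x|\to\infty$ in a regular cone,*
$$\int_0^\infty e^{\lambda t}p_{xy}(t)\,dt\sim\sum_{r\in D(\lambda)}e^{\theta^r\cdot x}\,m_r(y).$$

*Proof.* Let $x^n\to\infty$ in a regular cone, and put $k_n=G(x^n,\cdot)/h(x^n)$. Then $k_n$ belongs to the class $\mathcal M_0$ of that cone, $c(k_n)=1$, and the source of $k_n$ is $\delta_{x^n}/h(x^n)$. By (3.4), $(\lambda-u)k_n(g_{s,u})\le1$. Together with (3.1) and $e^W\le h$, this shows that $\|k_n\|_\delta$ is bounded for each $\delta>0$.

Pass to a subsequence along which $k_n$ converges pointwise to some $k$, and $e^{\theta^s\cdot x^n}/h(x^n)$ converges to some $b_s$ for each $s$. The columns of $L$ have finitely many nonzero entries, so $k$ is $\lambda$-invariant. Also $c(k)=1$. Theorem 3.1 gives uniform integrability of $f_s$, and hence $k_n(f_s)\to k(f_s)$. Applying (3.3) to $k$ and to $k_n$, we find
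$$\beta_s(k)=1-\alpha_sk(f_s)=\lim_n\big(1-\alpha_sk_n(f_s)\big)=b_s.\tag{4.2}$$
By Theorem 3.2, the $b_s$ do not all vanish.

First take $x^n=ne_r$ with $r\in D(\lambda)$. For $s\ne r$,
$$\frac{e^{\theta^s\cdot x^n}}{h(x^n)}\le e^{n(\theta^s_r-\theta^r_r)}\to0.$$
Hence $b_r>0$, and Lemma 4.1 provides a measure $m_r$ with $k\ge b_rm_r$. By (4.2), $\beta_s(m_r)=\delta_{rs}$. We use these measures from now on, and verify the formula in (i) at the end.

Let $m$ be any $\lambda$-invariant measure. By Lemma 4.1, its residues vanish outside $D(\lambda)$. Subtract $\beta_r(m)m_r$ for one dominant node after another. Each step leaves a nonnegative $\lambda$-invariant measure, by Lemma 4.1, and does not change the other residues. The final remainder is zero by Theorem 3.2. The coefficients are unique because $\beta_s(m_r)=\delta_{rs}$. This proves (ii).

Return to a general sequence $x^n$. By (ii) and (4.2), $k=\sum_{r\in D(\lambda)}b_rm_r$. After division by $h(x^n)$, both sides of (iii) therefore converge along the subsequence to $k(y)>0$. Every sequence has such a subsequence, so (iii) holds. Taking $x=ne_r$ in (iii) gives the formula in (i). $\Box$

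The list of quasi-stationary distributions follows.

**Theorem 4.2.** *Consider a network satisfying (i)–(iv) of Section 1. If absorption is not certain, or if $\lambda_{\mathcal C}=0$, there is no QSD. Otherwise every QSD has a rate in $(0,\lambda_{\mathcal C}]$, and the following hold.*

(i) *For $0<\lambda<\lambda_{\mathcal C}$, the QSDs of rate $\lambda$ form a simplex with exactly $|D(\lambda)|$ vertices,*
$$\pi_r=\frac{\lambda\,m_r}{c(m_r)},\qquad r\in D(\lambda).$$

(ii) *If the process is $\lambda_{\mathcal C}$-transient and (B) holds, the same is true for $\lambda=\lambda_{\mathcal C}$.*

(iii) *If the process is $\lambda_{\mathcal C}$-recurrent, there is exactly one QSD of rate $\lambda_{\mathcal C}$.*

*Proof.* A QSD $\pi$ is strictly positive and has rate $\lambda=c(\pi)>0$. So absorption is certain from every state. The inequality $\pi(x)p_{xx}(t)\le e^{-\lambda t}\pi(x)$ gives $\lambda\le\lambda_{\mathcal C}$.

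When absorption is certain and $\lambda>0$, (2.1) shows that every $\lambda$-invariant measure has total mass $c(m)/\lambda<\infty$. Thus (i) and (ii) follow from Theorem 4.1. For (iii), we use the classical fact that a $\lambda_{\mathcal C}$-recurrent class has exactly one nonzero $\lambda_{\mathcal C}$-invariant measure up to scaling; see [12] and [2, Chapter 5]. $\Box$

**Remark 4.1.** The only QSDs not covered by Theorem 4.2 are those of rate exactly $\lambda_{\mathcal C}$ in a $\lambda_{\mathcal C}$-transient network that violates (B).

**Remark 4.2.** For the model of [15], Theorem 4.1 does not require certain absorption. By the branching property, $P_x(\tau<\infty)=e^{\theta^*\cdot x}$ for a vector $\theta^*$ at which all the $\psi_j$ vanish. The network $P^{\theta^*}$ is absorbed almost surely, and $m\mapsto mg_{\theta^*}$ is a bijection between the $\lambda$-invariant measures of the two networks. Every $\theta^r$ is shifted by the same vector $-\theta^*$, so the dominant nodes and the regular cones are unchanged.

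## 5. Examples

We finish by computing the dominant nodes in several cases.

**Example 5.1 (symmetric networks).** Suppose that the rates are invariant under a transitive group of permutations of the nodes. A ring of identical stations with blocked arrivals is one instance. The set $D(\lambda)$ is nonempty and invariant under the group. Under (H), there are therefore exactly $d$ extremal QSDs of rate $\lambda$.

**Example 5.2 (Jackson networks).** Let $\Gamma=(\gamma_{rs})$ be the routing matrix and $N=(\mathrm{Id}-\Gamma)^{-1}$. Suppose that the throughputs $\nu_r=\sum_j\kappa_{j1}N_{jr}$ satisfy $0<\nu_r<\mu_r$. Then $\mathcal C$ communicates, absorption is certain and (B) holds. So Theorem 4.2 lists every QSD.

The equations $\psi_j=0$, $j\ne r$, are linear in the variables $e^{\theta_s}$. As in [10], they give $e^{\theta^r_j}=1+N_{jr}w_r$, where $w_r$ is the least positive root of
$$w\Big(\frac{\mu_r}{1+N_{rr}w}-\nu_r\Big)=\lambda.\tag{5.1}$$
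Hence, under (H),
$$D(\lambda)=\{r:\ N_{rr}w_r>N_{rs}w_s\text{ for all }s\ne r\}.\tag{5.2}$$

For queues in series, fed only at the first station, $N_{rs}=1_{\{r\le s\}}$ and all throughputs are equal. The root $w_r$ is strictly decreasing in $\mu_r$. So for $0<\lambda<\lambda_{\mathcal C}$, there is one extremal QSD for each station that is strictly slower than every station downstream of it.

**Example 5.3 (the number of vertices can change with the rate).** Take two nodes with $\mu_1=60$ and $\mu_2=62$. Each receives single external customers at rate $1$, and $\gamma_{12}=\gamma_{20}=1$. The function $V(x)=9^{x_1}3^{x_2}$ satisfies $QV\le-30V$ on $\mathcal C$, so $\lambda_{\mathcal C}\ge30$.

By (5.2), node 2 is always dominant, and node 1 is dominant exactly when $w_1>w_2$. The left sides of (5.1) are
$$F_1(w)=\frac{60w}{1+w}-w,\qquad F_2(w)=\frac{62w}{1+w}-2w .$$
Both increase on $[0,1]$ to the value $29$, and $F_2(w)-F_1(w)=w(1-w)/(1+w)$. Thus $w_1>w_2$ exactly when $\lambda<29$. The QSDs of rate $\lambda$ form a segment for $0<\lambda<29$, and a single point for $29\le\lambda\le\lambda_{\mathcal C}$.

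**Example 5.4 (several extremal QSDs of rate $\lambda_{\mathcal C}$).** Take $d$ independent $M/M/1$ queues with service rate $1$ and arrival rate $\rho\in(0,d^{-2})$, stopped when all are empty. Put $\lambda_0=(1-\sqrt\rho)^2$ and $V(x)=\sum_r(\rho^{-x_r/2}-1)$.

Each busy node contributes $-\lambda_0$ to $QV+\lambda_0V$, and each idle node contributes $\sqrt\rho-\rho$. Therefore
$$QV+\lambda_0V\le-(1-\sqrt\rho)(1-d\sqrt\rho)<0\qquad\text{on }\mathcal C,$$
which gives $\int_0^\infty e^{\lambda_0t}P_x(\tau>t)\,dt<\infty$. For $\lambda>\lambda_0$, equation (5.1) has no positive root, so Lemma 2.2 gives $\lambda_{\mathcal C}\le\lambda_0$.

Thus $\lambda_{\mathcal C}=\lambda_0$ and the process is $\lambda_{\mathcal C}$-transient. By Theorem 4.2(ii) and Example 5.1, there are exactly $d$ extremal QSDs of rate $\lambda_{\mathcal C}$.
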